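# The cost of the boundary in matrix-free product-convolution approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator has convolution rank at most $r$ if it is a sum of $r$ terms $f\mapsto\psi*(\omega\cdot f)$. On a periodic grid it can be recovered from $2r+1$ products with the operator and its adjoint. We ask how many products are needed on a box, where the boundary truncates each impulse response differently. For a cube with $N=n^d$ points ($d$ fixed, $n$ a power of two, $r\le N$, exact arithmetic), the worst-case answer is
$$\Theta\big(r^{d/(2d-1)}N^{(d-1)/(2d-1)}\big).$$
A single term thus costs $N^{1/3}$ products in two dimensions and $N^{2/5}$ in three. Self-adjointness removes the polynomial cost precisely when $d\le3$: for $d\ge2$ and $2\le r\le n$, the answer becomes $r\,n^{\lfloor d/2\rfloor-1}$ up to logarithmic factors. Both upper bounds extend to operators within Frobenius distance $\tau$ of an expansion whose untruncated norm is at most $2^\Lambda\tau$, where $\Lambda\ge\log_2N$. Then $r$ is replaced by $r\Lambda$ and the error is $O(\tau)$. Without such a norm bound, approximating a general operator within a large constant factor of the best convolution rank $r$ error takes $\sqrt{rN}$ products, up to logarithmic factors, in every dimension.

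## 1 Introduction

We study the matrix-free construction of product-convolution approximations
$$Af\approx Bf=\sum_{\nu=1}^r\psi_\nu*(\omega_\nu\cdot f)\tag{1}$$
to an operator $A$ on $\ell^2(\Omega)$, where $\Omega=\{0,\dots,n-1\}^d$. The operator is available only through products $Af$ and $A^*f$. For Hessians and Schur complements, each product requires solving partial differential equations, so we count products.

Alger, Rao, Myers, Bui-Thanh and Ghattas [1] build (1) from impulse responses
$$\varphi_p[\xi]=A[p+\xi,p],\qquad \xi\in\Omega-p,$$
at adaptively chosen points $p$. The boundary creates a difficulty: $\varphi_p$ is known only on the window $\Omega-p$, but is needed on other windows. They fill in the missing values from neighboring responses, and prove that this causes no boundary artifacts when $A$ is locally translation-invariant.

This raises a question about the format (1) itself. *If we know only that a good expansion with $r$ terms exists, how many products does the boundary cost?*

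Section 2 presents a scheme that never extends an impulse response, and Section 3 describes its output. Section 4 proves upper and lower bounds. Section 5 gives two small examples, and Section 6 concludes. We first summarize the results, review earlier work, and fix notation.

### 1.1 Overview of results

Throughout, $d$ is fixed, $n$ is a large power of two, $N=n^d$, and $1\le r\le N$. Put
$$m(z)=z^{d/(2d-1)}N^{(d-1)/(2d-1)}.$$

- **General operators (Theorem 11).** Exact recovery of operators of convolution rank $r$ takes $\Theta(m(r))$ products. The lower bound holds even when the weights $\omega_\nu$ are known indicator functions.
- **Self-adjoint operators (Theorem 12).** For $d\ge2$ and $2\le r\le n$, exact recovery takes $r\,n^{\lfloor d/2\rfloor-1}$ products up to logarithmic factors. In particular, $O(r\log n)$ products suffice for $d=2$, and $O(r\log^2n)$ suffice for $d=3$.
- **Inexact expansions.** Suppose $A$ is within $\tau$ of an expansion with untruncated norm at most $2^\Lambda\tau$, where $\Lambda\ge\log_2N$. Both upper bounds then hold with $r\Lambda$ in place of $r$ and error $O(\tau)$. For general operators this is sharp while $\Lambda\le(N/r)^{1/(2d)}$. Beyond that point the cost is $\sqrt{rN}$ up to logarithmic factors.

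For fixed $r\ge2$, the cost of exact recovery is as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| General | $1$ | $N^{1/3}$ | $N^{2/5}$ | $N^{3/7}$ | $N^{4/9}$ | $N^{5/11}$ |
| Self-adjoint, up to logarithms | $1$ | $1$ | $1$ | $N^{1/4}$ | $N^{1/5}$ | $N^{1/3}$ |

The obstruction is geometric. Consider sources placed along an antidiagonal. Near a corner of $\Omega$, each of them displays a part of the kernel that every other source pushes outside the domain. An antidiagonal needs two coordinates. A self-adjoint operator must hide information from its rows as well as its columns, which needs two more. This is why the threshold is dimension four.

These are worst-case results. The hard operators have rough weights and are not locally translation-invariant, so they do not conflict with the error bound in [1].

### 1.2 Existing work

#### 1.2.1 Product-convolution approximation

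Expansions of the form (1) are standard in image restoration [17]. Escande and Weiss [13] identify them with low-rank approximations of the spatially varying impulse response, and derive approximation rates. On a periodic grid, a singular value decomposition gives the best expansion if all entries are available. On a box, the corresponding problem has missing entries, and such problems need not have minimizers [15].

The closest geometric antecedent of our scheme is an observation in [1]: the windows of the corners of a cell cover the windows of all its points. We know of no earlier sharp bound on the number of products required for (1) on a box.

#### 1.2.2 Structured approximation from products

Halikias and Townsend [16] count the products needed to recover Toeplitz, circulant and other structured matrices. If each column lies near a *known* $r$-dimensional space, $O(r)$ Gaussian probes suffice. This is due to Gallmeier and Otto [14], extending [4]. It covers (1) with known kernels, and related row-by-row fits are used for Hessians in [2].

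For unknown kernels, the best applicable result we know is that of Amsel et al. [3]. They learn any family with covering number $\Gamma$ from $\widetilde O(\sqrt{\log\Gamma})$ products. Here that gives about $\sqrt{rN\Lambda}$. For fixed $r$ and $\Lambda=O(\log N)$, our bounds are polynomially smaller in every dimension, and polylogarithmic for self-adjoint operators with $d\le3$.

#### 1.2.3 Column sampling

Our analytic tools are adapted from earlier work. Sampling arriving columns by their residuals is due to Bhaskara et al. [6], and logarithmic determinants control online sampling in [9]. The comparison of adaptive sampling with determinants is due to Deshpande and Vempala [10]. Lemma 6 is a convenient version of it; see [8, 11] for more refined analyses. Rejection sampling of pivots appears in [12]. Conditioning a random matrix on adaptive queries is a standard route to lower bounds [7].

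What we add is the boundary geometry: the hard instances, the decomposition that matches them, and the role of self-adjointness.

### 1.3 Setting and notation

All matrices are real, arithmetic is exact, and $\|\cdot\|$ is the Frobenius or Euclidean norm. We write $A[Y,X]$ for a submatrix. The operator $B$ in (1) has entries
$$B[y,x]=L[y-x,x],\qquad L[\xi,x]=\sum_{\nu=1}^r\psi_\nu[\xi]\,\omega_\nu[x],\qquad \xi\in\Omega-\Omega,\ x\in\Omega.$$
Let $\mathcal P_r$ be the set of these operators. The *untruncated norm* of the expansion is $\|L\|$. It includes the values that fall outside $\Omega$.

Algorithms may be randomized and adaptive, and must succeed with probability at least $2/3$ on each admissible input. We consider two problems.

- $Q(r)$ is the least number of products that suffices to recover every $A\in\mathcal P_r$ exactly.
- $Q(r,\Lambda)$ is the least number that suffices to find $\widetilde A$ with $\|A-\widetilde A\|\le\gamma\tau$, given $\tau>0$ and the promise that some expansion with $r$ terms satisfies
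$$\|A-B\|\le\tau,\qquad\|L\|\le2^\Lambda\tau.\tag{2}$$

Here $\gamma$ is a fixed constant, $r$ and $\Lambda$ are known, and always $\Lambda\ge\log_2N$. The subscript "sym" adds the promise $A=A^*$, with no symmetry required of $B$. Constants in $\lesssim$ and $\asymp$ depend only on $d$ and, for lower bounds, on $\gamma$.

Finally, let $u(t)=\min(t+1,n-t)$. This function is 1-Lipschitz on $\mathbb Z$ and is positive exactly on $\{0,\dots,n-1\}$, where it measures distance to the exterior.

## 2 The scanning scheme

To predict $A[y,x]$ from $\varphi_p$, we need $y-x+p\in\Omega$. We therefore group rows and order columns so that earlier responses always contain the values needed for later ones.

### 2.1 Slabs and tubes

Let $H_-=\{0,\dots,n/2-1\}$ and $H_+=\{n/2,\dots,n-1\}$. A *slab* $\sigma$ is specified by a direction $i$, a sign $\pm$, and scales $b_j\in\{1,2,4,\dots,n/2\}$ for $j\ne i$. Its rows and extended rows are
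$$Y_\sigma=\{y\in\Omega: y_i\in H_\pm,\ b_j\le u(y_j)<2b_j\text{ for }j\ne i\},$$
$$Y_\sigma^E=\{y\in\Omega: b_j/2<u(y_j)<5b_j/2\text{ for }j\ne i\}.$$
For each fixed $i$, the sets $Y_\sigma$ partition $\Omega$.

A *tube* of $\sigma$ is a box $\mathbf C$ of columns. Its $i$th factor is $H_-$ or $H_+$. For $j\ne i$, its $j$th factor is a dyadic interval of length $\lceil b_j/2\rceil$. The tubes of $\sigma$ partition $\Omega$, and their number satisfies
$$W_\sigma\le 2^dn^{d-1}\Big/\prod_{j\ne i}b_j.$$
We order a tube by increasing $x_i$ if the sign of $\sigma$ is $+$, and by decreasing $x_i$ otherwise. Ties are broken arbitrarily.

### 2.2 Selecting sample points

Fix rows $Y\subset Y_\sigma$, a tube $\mathbf C$, and a threshold $\theta\ge0$. We visit $x\in\mathbf C$ in order, keeping a set $S$ of accepted points. Define
$$a_x=A[Y,x],\qquad V_x=\operatorname{span}\{\,y\mapsto\varphi_p[y-x]:p\in S\,\}\subset\ell^2(Y),\qquad \rho_x=\operatorname{dist}(a_x,V_x)^2.$$
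Lemma 1 will show that $V_x$ is well defined. The *ideal scan* accepts $x$ if $\rho_x>\theta U_x$, where the $U_x$ are independent and uniform on $(0,1)$.

### 2.3 Randomized residual estimator

Computing $\rho_x$ costs one product, so we screen the columns first. Let $Z$ have $q$ independent standard Gaussian columns in $\ell^2(Y)$, extended by zero. As in [1], the products $A^*Z$ supply $Z^*a_x$ for all $x$ at once. Set
$$\hat a_x=\operatorname*{argmin}_{v\in V_x}\|Z^*(a_x-v)\|,\qquad \hat\rho_x=\frac{\|Z^*(a_x-\hat a_x)\|^2}{q-\dim V_x}.\tag{3}$$

**Algorithm 1: scan of one slab.** Draw a sequence of Gaussian probes on $Y$, shared by all tubes. Apply $A^*$ to each probe when it is first needed. For each chosen tube, start with $S=\emptyset$ and do the following for each $x$ in order.

1. Compute (3) using the first $q=2|S|+q_0$ probes.
2. If $2\hat\rho_x>\theta U_x$, compute $\varphi_x$ and $\rho_x$. If also $\rho_x>\theta U_x$, add $x$ to $S$.
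3. Record $a_x$ if $x$ was accepted, and $\hat a_x$ otherwise.

We take $q_0=\lceil12\ln(400dN^2)\rceil$. For exact recovery, we instead take $\theta=0$ and $q=r+1$ throughout.

On a periodic grid no response is truncated. One tube with $Y=\mathbf C=\Omega$ then suffices, and the proof of Proposition 4 gives the count $2r+1$.

### 2.4 Choosing which blocks to scan

**General operators.** Let $z=r$ for exact recovery and $z=r\Lambda$ under (2). The sets
$$Y'_\sigma=\{y\in Y_\sigma:u(y_i)\le u(y_j)\text{ for all }j\}$$
cover $\Omega$. If $|Y'_\sigma|\le zW_\sigma$, read these rows directly, with one adjoint product each. Otherwise, scan all tubes of $\sigma$ with $Y=Y'_\sigma$.

**Self-adjoint operators, $d\ge2$.** Let $k=\lfloor d/2\rfloor$. Keep a tube of $\sigma$ if, for all but at most $k-1$ of the directions $j\ne i$, its $j$th factor meets $\{t:u(t)<2b_j\}$. Scan the kept tubes with $Y=Y_\sigma$, and obtain the remaining entries by transposition.

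If an entry is estimated more than once, use any one of its estimates.

## 3 Using the approximation

On a scanned block $Y\times\mathbf C$, the output is
$$\widetilde A[y,x]=\sum_{p\in S}w_p[x]\,\varphi_p[y-x],$$
where the weights $w_p$ are fitted and only measured values of $\varphi_p$ occur. Thus $\widetilde A$ is a patchwork of product-convolution blocks, their transposes, and directly read rows. It is constructed with polynomially many arithmetic operations.

For inexact problems, $\widetilde A$ need not belong to $\mathcal P_r$. If a member of $\mathcal P_r$ is required, choose one within $(\gamma+1)\tau$ of $\widetilde A$. It is within $(2\gamma+1)\tau$ of $A$ and costs no further products. We do not claim that this last step is computationally efficient.

## 4 Theory

Lemmas 1–3 lead to Proposition 4, which bounds the cost of scanning by the number of tubes. Lemma 5 counts the tubes. Lemma 6 and Proposition 7 treat expansions with no norm bound. Lemma 8 and Proposition 9 hide an arbitrary square matrix in an operator of small convolution rank, and Lemma 10 bounds the cost of learning it. Theorems 11 and 12 combine these facts.

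### 4.1 The cost of scanning

**Lemma 1.** *If $p$ precedes or equals $x$ in a tube of $\sigma$, then $Y_\sigma-x+p\subset Y^E_\sigma$. Each point of $\Omega$ lies in at most $\kappa=2d\,3^{d-1}$ of the sets $Y^E_\sigma$.*

*Proof.* For $j\ne i$ we have $|x_j-p_j|<b_j/2$. The required bounds on $u$ follow because $u$ is 1-Lipschitz. In direction $i$, the shift has length less than $n/2$ and points from $H_\pm$ toward the other half. It therefore stays inside the domain.

For the second claim, membership forces $2u(y_j)/5<b_j<2u(y_j)$. This allows at most three values of each $b_j$. ∎

The next lemma is standard Gaussian regression; compare [4, 14].

**Lemma 2.** *Suppose $a_x$, $V_x$ and $q$ are fixed independently of $Z$, with $q\ge2\dim V_x+2$. Then*
$$\mathbb E\|a_x-\hat a_x\|^2\le2\rho_x,\qquad \mathbb P\big(\hat\rho_x\notin[\rho_x/2,\,2\rho_x]\big)\le2e^{-(q-\dim V_x)/12}.$$

*Proof.* Let $s=\dim V_x$, and let $G$ be the image under $Z^*$ of an orthonormal basis of $V_x$. The component of $a_x$ orthogonal to $V_x$ has image $\sqrt{\rho_x}\,g$. Here $G$ and $g$ are independent and standard Gaussian. Hence
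$$\mathbb E\|a_x-\hat a_x\|^2=\rho_x\big(1+\mathbb E\|G^\dagger g\|^2\big)=\rho_x\Big(1+\frac{s}{q-s-1}\Big).$$
Also, $\hat\rho_x$ has the law of $\rho_x\chi^2_{q-s}/(q-s)$. The tail estimate is the Chernoff bound for this law. ∎

**Lemma 3.** *Let $A=B+E$ with $B\in\mathcal P_r$. If $\theta>0$, the ideal scan of a tube $\mathbf C$ of $\sigma$ satisfies*
$$\mathbb E|S|\le r\ln\Big(1+\frac{e(\|L\|+\|E\|)^2}{\theta}\Big)+\frac{e}{\theta}\,\|E[Y^E_\sigma,\mathbf C]\|^2,\tag{4}$$
$$\mathbb E\sum_{x\in\mathbf C\setminus S}\rho_x\le\theta\,\mathbb E|S|.\tag{5}$$
*If $E=0$ and $\theta=0$, then $|S|\le r$.*

*Proof.* Define a matrix $T$ with columns $t_x$, $x\in\mathbf C$, by
$$t_x[\xi]=L[\xi,x]+\begin{cases}E[x+\xi,x],&x+\xi\in Y_\sigma^E,\\0,&\text{otherwise.}\end{cases}$$
By Lemma 1, $t_p$ agrees with $\varphi_p$ on $Y-x$ whenever $p$ precedes or equals $x$. Restricting to $Y-x$ cannot increase distances, so
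$$\rho_x\le\operatorname{dist}\big(t_x,\operatorname{span}\{t_p:p\in S\}\big)^2,\tag{6}$$
where $S$ is the set accepted before $x$. If $E=0$ and $\theta=0$, the accepted points therefore index independent columns of $L$. There are at most $r$ of them.

Now let $\theta>0$. The probability that the final set equals a given $F$ is at most the product of the acceptance probabilities of its elements. By (6) and Gram–Schmidt, this is at most $\theta^{-|F|}\det(T_F^*T_F)$. Summing over $F$ gives
$$\mathbb E\,e^{|S|}\le\sum_F(e/\theta)^{|F|}\det(T_F^*T_F)=\det\big(I+(e/\theta)T^*T\big).$$
Take logarithms and apply Jensen's inequality. The first $r$ singular values of $T$ are at most $\|L\|+\|E\|$. The squares of the others sum to at most $\|E[Y^E_\sigma,\mathbf C]\|^2$. Using $\ln(1+t)\le t$ for the latter proves (4).

Finally, given the past, $x$ is accepted with probability $\min(1,\rho_x/\theta)$. A rejected point has $\rho_x\le\theta$. Thus the conditional expectation of its contribution to (5) is at most $\min(\rho_x,\theta)$, which is $\theta$ times the acceptance probability. Summing over $x$ proves (5). ∎

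**Proposition 4.** *Apply Algorithm 1 to any collection of distinct slabs, with $W\ge1$ chosen tubes in total.*

1. *If $A\in\mathcal P_r$, all scanned blocks are recovered almost surely from at most $(2r+1)W$ products.*
2. *Under (2), take $\theta=\tau^2/(r\Lambda W)$. With probability at least $2/3$, the algorithm uses $O(r\Lambda W)$ products, and the squared errors of the scanned blocks sum to $O(\tau^2)$.*

*Proof.* **1.** There are finitely many pairs $(x,S)$ with $|S|\le r$. Almost surely, for all of them, $Z^*$ is injective on $V_x+\operatorname{span}(a_x)$. The probes then decide whether $a_x\in V_x$, and determine $a_x$ when it is. Each slab uses $r+1$ probes. By Lemma 3, each tube uses at most $r$ impulse responses.

**2.** Let $\Sigma$ be the total number of points accepted by the ideal scans. There are at most $2dN$ slabs, so $W\le2dN^2$. Since $\Lambda\ge\log_2N$, the logarithm in (4) is $O(\Lambda)$. By Lemma 1, the quantities $\|E[Y^E_\sigma,\mathbf C]\|^2$ sum to at most $\kappa\tau^2$. Therefore
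$$\mathbb E\Sigma\lesssim r\Lambda W.$$

The ideal scans depend on the variables $U_x$ but not on the probes. Evaluate (3) along these scans, and let $\mathcal G$ be the event that $\hat\rho_x\in[\rho_x/2,2\rho_x]$ at every step. Lemma 2 and a union bound over at most $2dN^2$ steps give $\mathbb P(\mathcal G)\ge0.99$.

On $\mathcal G$, every point that the ideal scan accepts passes the screening test. By induction, the actual and ideal scans coincide. Moreover, $\varphi_x$ is computed only if $4\rho_x>\theta U_x$, and the expected number of such steps in the ideal scans is at most $4\mathbb E\Sigma$. On $\mathcal G$ the number of probes is at most $q_0W+2\Sigma$, where $q_0\lesssim\Lambda$.

By Lemma 2 and (5), the expected total squared error along the ideal scans is at most $2\theta\,\mathbb E\Sigma\lesssim\tau^2$. Apply Markov's inequality with factor 10 to both the cost and the error. The total failure probability is at most $0.21$. The algorithm stops if it exceeds its budget. ∎

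**Lemma 5.**

1. *For $z\ge1$, we have $\sum_\sigma\min(|Y'_\sigma|,zW_\sigma)\lesssim m(z)$.*
2. *For $d\ge2$, the self-adjoint rule keeps $O(n^{k-1}\log^{d-k}n)$ tubes. For every $x,y\in\Omega$, one of $(y,x)$ and $(x,y)$ lies in a scanned block.*

*Proof.* **1.** For $d=1$ there are two slabs with two tubes each, and $m(z)=z$.

For $d\ge2$, put $\beta=\min_{j\ne i}b_j$. Write $b_j=\beta2^{a_j}$ and $a=\sum_{j\ne i} a_j$. Points of $Y'_\sigma$ have $u(y_i)<2\beta$, so
$$\min(|Y'_\sigma|,zW_\sigma)\le2^d\min\big(\beta^d2^a,\ zn^{d-1}\beta^{1-d}2^{-a}\big).$$
Fix the $a_j$. As $\beta$ runs over powers of two, the first term increases geometrically and the second decreases geometrically. As functions of real $\beta$, they cross at the value $m(z)2^{-a/(2d-1)}$. The sum of their minima is at most four times this value. Summing over all $a_j\ge0$ gives a convergent geometric series, and there are $2d$ choices of direction and sign.

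**2.** At scale $b_j$, at most eight intervals meet $\{u<2b_j\}$, and there are at most $2n/b_j$ intervals altogether. Fix the direction, the sign, and a set of $k-1$ unrestricted directions. Summing over scales gives at most
$$2(4n)^{k-1}(8\log_2n)^{d-k}$$
tubes. This proves the count.

For coverage, consider $I=\{j:u(x_j)>u(y_j)\}$. Exchanging $x$ and $y$ replaces $I$ by a disjoint set, so we may assume $|I|\le k$. Choose $i\in I$, or any $i$ if $I$ is empty. Take the slab of direction $i$ containing $y$, and its tube containing $x$. For $j\notin I\cup\{i\}$ we have $u(x_j)\le u(y_j)<2b_j$. Hence this tube is kept. ∎

### 4.2 Expansions with no norm bound

*Randomly pivoted QR* repeatedly selects a column of a matrix, with probability proportional to its squared distance from the span of earlier selections. It stops if all these distances vanish.

**Lemma 6.** *For $R\ge1$, there is $K=O(R\log(2R))$ such that, after $K$ steps on any matrix $T$, the expected squared residual is at most twice the best rank-$R$ squared error.*

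*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T^*T$, and put $\mu_t=\sum_{j>t}\lambda_j$. Let $\eta_t\ge\mu_t$ be the squared residual after $t$ steps. If $\mu_R=0$, the residual vanishes within $R$ steps. Assume $\mu_R>0$ and $K>R$.

A sequence of $K$ independent columns with index set $F$ is selected with probability $\det(T_F^*T_F)/\prod_{t<K}\eta_t$. Hence
$$\mathbb E\prod_{t<K}\eta_t=K!\,e_K(\lambda),$$
where $e_j$ denotes an elementary symmetric polynomial. Since $e_j(\lambda_1,\dots,\lambda_R)\le\prod_{t<j}\mu_t$, splitting off the first $R$ eigenvalues gives
$$K!\,e_K(\lambda)\le\sum_{j=0}^R\frac{K!}{(K-j)!}\,\mu_R^{K-j}\prod_{t<j}\mu_t\le(2K)^R\mu_R^{K-R}\prod_{t<R}\mu_t.$$
On the other hand, $\prod_{t<K}\eta_t\ge\eta_K^{K-R}\prod_{t<R}\mu_t$. Jensen's inequality now yields $\mathbb E\eta_K\le(2K)^{R/(K-R)}\mu_R$. The factor is at most two for a suitable $K=O(R\log(2R))$. ∎

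**Proposition 7.** *For any $A$, $O(\sqrt{rN}\log^dN)$ products suffice to find, with probability at least $2/3$, an operator $\widetilde A$ with*
$$\|A-\widetilde A\|\le7\inf_{B\in\mathcal P_r}\|A-B\|.$$

*Proof.* If $r=N$, read all of $A$. Otherwise let $v=\sqrt{rN}<N$.

*Partitioning the entries.* For a dyadic interval $I$, let $J(I)=\bigcap_{t\in I}(\{0,\dots,n-1\}-t)$. Let $J^\circ(I)=J(I)\setminus J(\text{parent of }I)$, with $J^\circ=J$ at the root. For a box $\mathbf D=\prod_j I_j$ of dyadic intervals, put $J^\circ(\mathbf D)=\prod_jJ^\circ(I_j)$.

For each $x$, the sets $J^\circ(\mathbf D)$ with $\mathbf D\ni x$ partition $\Omega-x$. Thus the blocks
$$T_{\mathbf D}[\xi,x]=A[x+\xi,x],\qquad \xi\in J^\circ(\mathbf D),\ x\in\mathbf D,$$
partition the entries of $A$. For an operator in $\mathcal P_r$, each block has rank at most $r$.

*Small blocks.* An entry of $T_{\mathbf D}$ lies in a row $y$ with $u(y_j)<2|I_j|$ for all $j$. This is clear if $I_j$ is the root. Otherwise, some point of its parent is shifted outside the domain by $\xi_j$, and the Lipschitz property of $u$ applies.

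Consequently, blocks with $|\mathbf D|\le v$ lie in rows with $\prod_ju(y_j)<2^dv$. Summing harmonic series shows that there are $O(v\log^{d-1}N)$ such rows. Read them. We can now apply the operator $A'$ obtained from $A$ by setting the small blocks to zero, as well as its adjoint.

*Large blocks.* There are at most $(2N/v)(1+\log_2n)^{d-1}$ remaining blocks. Let $T$ be their block diagonal direct sum, and let $R$ be $r$ times their number. Then $R\lesssim v\log^{d-1}N$, and the best rank-$R$ error of $T$ is at most $\inf_{B\in\mathcal P_r}\|A-B\|$. We simulate the $K\lesssim v\log^dN$ steps of Lemma 6 on $T$.

At any step, let $a_x$ be column $x$ of $A'$. Let $V_x$ be spanned by the selected columns from blocks $\mathbf D\ni x$, translated by $x$. Different blocks occupy disjoint parts of $a_x$. Hence $\rho_x=\operatorname{dist}(a_x,V_x)^2$ is the sum of the squared residuals of the columns $(\mathbf D,x)$ of $T$.

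Use (3) with a single set of $2K+O(\log N)$ probes. Propose $x$ with probability proportional to $\hat\rho_x$, and compute $a_x$. Accept with probability $\min(1,\rho_x/(2\hat\rho_x))$, repeating until acceptance. Then choose $\mathbf D\ni x$ in proportion to its squared residual. Stop if every $\hat\rho_x$ vanishes.

Whenever all estimates are within a factor two, this produces the exact pivot distribution, with at most four proposals on average. We can therefore couple it to an exact process that is independent of the probes, until an estimate first fails. Lemma 2 and a union bound along that exact process bound the probability of such a failure by $0.01$.

Output the small blocks plus the final columns $\hat a_x$. By Lemmas 2 and 6, the expected squared error along the exact process is at most $4\inf_B\|A-B\|^2$. Markov's inequality with factor 10, applied to the error and to the number of proposals, completes the proof. ∎

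### 4.3 Hiding a matrix at the boundary

Fix integers $1\le k\le d$ and $b,\ell\ge1$. A *comb of depth $\ell$* is a subset of $\Omega$ whose points have the form $x=x_0+bg$, where $x_0\in\mathbb Z^d$ is fixed, $g\in\mathbb Z^k\times\{0\}^{d-k}$, and
$$\operatorname{lev}(x):=g_1+\dots+g_k\in\{0,\dots,\ell-1\}.$$
Let $Y_b=\{y\in\Omega:y_j\ge n-b\text{ for }j\le k\}$.

**Lemma 8.** *Let $X$ be a disjoint union of $r$ combs of depth $\ell$, and let $M$ be any matrix supported on $Y_b\times X$. For $0<\varepsilon\le(2d)^{-1/2}$, there is an expansion with $r$ terms satisfying*
$$\|M-B\|\le\varepsilon\sqrt{2d}\,\|M\|,\qquad\|L\|\le\sqrt N\,\varepsilon^{1-\ell}\|M\|.$$
*If $\ell=1$, then $B=M$, and the weights are the indicators of the combs.*

*Proof.* Different combs occupy different columns, so their contributions to both squared norms add. It suffices to treat one comb. The sets $Y_b-x$, $x\in X$, are disjoint. We may therefore define
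$$\omega[x]=\varepsilon^{-\operatorname{lev}(x)},\qquad \psi[y-x]=\varepsilon^{\operatorname{lev}(x)}M[y,x]\qquad(x\in X,\ y\in Y_b),$$
with both functions zero elsewhere. Then $\|L\|=\|\psi\|\,\|\omega\|$ obeys the stated bound.

In column $x$ of $B$, the part of $\psi$ associated with $x'=x+bg$ occupies the rows $Y_b-bg$. If some $g_j<0$, all these rows lie outside $\Omega$. If $g=0$, this part reproduces column $x$ of $M$. Every remaining part has $g\ge0$, $g\ne0$, and is a shifted and possibly truncated copy of column $x'$, multiplied by $\varepsilon^{g_1+\dots+g_k}$.

For $\ell=1$ there are no remaining parts. In general their supports are disjoint, so
$$\|M-B\|^2\le\big((1-\varepsilon^2)^{-k}-1\big)\|M\|^2\le2d\varepsilon^2\|M\|^2.\qquad∎$$

**Proposition 9.** *In each of the following cases there are sets $X,Y\subset\Omega$ of equal size $s$ with the property stated below.*

1. *If $\ell\le(N/r)^{1/(2d)}$, then $s\gtrsim m(r\ell)$. In this case put $A=M$.*
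2. *If $d\ge2$, $r\ge2$ and $\lfloor r/2\rfloor\ell\le n$, then $s\gtrsim r\ell\,n^{\lfloor d/2\rfloor-1}$ and $X\cap Y=\emptyset$. In this case put $A=M+M^*$.*

*For every $M$ supported on $Y\times X$ and every $0<\varepsilon\le(2d)^{-1/2}$, some expansion with $r$ terms satisfies*
$$\|A-B\|\le2\varepsilon\sqrt{2d}\,\|M\|,\qquad\|L\|\le2\sqrt N\,\varepsilon^{1-\ell}\|M\|.\tag{7}$$
*If $\ell=1$, then $A\in\mathcal P_r$.*

*Proof.* We use the following count. For an integer $1\le w\le2h$, there is a set $G\subset\{0,\dots,h-1\}^k$ whose coordinate sums lie in $w$ consecutive integers, with
$$|G|\ge\frac{wh^{k-1}}{k+2}.\tag{8}$$
Indeed, the possible sums can be divided into at most $\lceil kh/w\rceil\le(k+2)h/w$ such groups.

**1.** Take $k=d$ and $b_*=(r\ell n^{d-1})^{1/(2d-1)}$. Then $b_*^d=m(r\ell)\ge r$, and the assumption on $\ell$ gives $\ell b_*\le n$. Let $b$ be the power of two in $[b_*,2b_*)$. Then $b\le n$, and $h=n/b$ satisfies $\ell\le2h$.

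Choose $G$ from (8) with $w=\ell$. Translate $bG$ by $r$ distinct points of $\{0,\dots,b-1\}^d$. This gives $r$ disjoint combs of depth $\ell$ in $\Omega$, with total size at least
$$\frac{r\ell h^{d-1}}{d+2}\ge\frac{m(r\ell)}{(d+2)2^{d-1}}.$$
Also $|Y_b|=b^d\ge m(r\ell)$. Pass to subsets of equal size and apply Lemma 8.

**2.** Take $k=\lfloor d/2\rfloor$, $b=1$ and $r'=\lfloor r/2\rfloor$. Choose $G$ from (8) with $h=n/2$ and $w=r'\ell$. Let $c=(n-1,\dots,n-1)\in\mathbb Z^k$, and set
$$X=\{(g,c):g\in G\},\qquad Y=\{(c,g):g\in G\},$$
appending a zero coordinate if $d$ is odd. These sets are disjoint and have the required size.

Grouping coordinate sums splits $X$ into $r'$ combs of depth $\ell$, and $Y\subset Y_1$. Thus Lemma 8 applies to $M$ with $r'$ terms. After exchanging the two groups of $k$ coordinates, it applies to $M^*$ as well. Add the two expansions. ∎

**Lemma 10.** *In either case of Proposition 9, let $M$ have independent $N(0,\alpha^2)$ entries on $Y\times X$, with $\alpha>0$. Any algorithm using at most $s/4$ products recovers $A$ with probability zero. Its output satisfies*
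$$\mathbb P\big(\|A-\widetilde A\|\le\alpha s/2\big)\le16/s^2.$$

*Proof.* Fix the algorithm's random choices. Each product reveals at most $2s$ linear functionals of $M$, and these functionals are determined by the earlier answers. By induction, conditional on all answers, $M$ is a fixed matrix plus an isotropic Gaussian of variance $\alpha^2$ on a subspace of dimension $D\ge s^2/2$. This rules out exact recovery.

Anderson's inequality [5] says that a centered Gaussian measure gives a ball the greatest mass when the ball is centered at zero. Since $A[Y,X]=M[Y,X]$, the probability in question is at most $\mathbb P(\chi^2_D\le D/2)$. By Chebyshev's inequality this is at most $8/D$. ∎

### 4.4 The number of products

There is a constant $\gamma_d$ such that the following theorems hold for every fixed $\gamma\ge\gamma_d$, every power of two $n\ge n_0(d,\gamma)$, and every $\Lambda\ge\log_2N$.

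**Theorem 11 (general operators).** *Let $d\ge1$ and $1\le r\le N$.*

1. *We have $Q(r)\asymp m(r)$. The lower bound holds even if the weights are known indicator functions.*
2. *We have*
$$\min\{m(r\Lambda),\sqrt{rN}\}\ \lesssim\ Q(r,\Lambda)\ \lesssim\ \min\{m(r\Lambda),\sqrt{rN}\log^dN\}.$$
*In particular, $Q(r,\Lambda)\asymp m(r\Lambda)$ when $\Lambda\le(N/r)^{1/(2d)}$.*
3. *Achieving $\|A-\widetilde A\|\le\gamma\inf_{B\in\mathcal P_r}\|A-B\|$ for arbitrary $A$ requires at least a constant times $\sqrt{rN}$ products, and $O(\sqrt{rN}\log^dN)$ suffice.*

*Proof.* By Proposition 4, the general rule of Section 2.4 costs a constant times $\sum_\sigma\min(|Y'_\sigma|,zW_\sigma)$. Lemma 5 bounds this by $O(m(z))$. Proposition 7 gives the remaining upper bounds. We choose $\gamma_d$ to exceed the error constants in these propositions.

The lower bound in part 1 follows from Proposition 9 with $\ell=1$ and Lemma 10. The weights supplied by Lemma 8 do not depend on $M$.

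For part 2, scale so that $\tau=1$, and set
$$\varepsilon=\frac1{17\gamma\sqrt d},\qquad \ell_0=\Big\lfloor\frac{\Lambda}{2\log_2(1/\varepsilon)}\Big\rfloor,\qquad \ell=\min\big\{\ell_0,\lfloor(N/r)^{1/(2d)}\rfloor\big\}.$$
For large $n$ we have $\ell_0\asymp\Lambda$ and $\ell\ge1$. Since $m\big(r(N/r)^{1/(2d)}\big)=\sqrt{rN}$, Proposition 9 supplies a block of size
$$s\gtrsim\min\{m(r\Lambda),\sqrt{rN}\}.$$
In particular, $s\ge6$ for large $n$.

Draw $M$ as in Lemma 10 with $\alpha=3\gamma/s$. By Markov's inequality, $\|M\|\le6\gamma$ with probability at least $3/4$. On this event, (7) gives
$$\|A-B\|\le1,\qquad \|L\|\le\sqrt N\,\varepsilon^{-\ell}\le2^\Lambda,$$
so the promise (2) holds. A valid algorithm must therefore achieve error at most $\gamma<\alpha s/2$ with overall probability at least $1/2$. Since $16/s^2<1/2$, Lemma 10 shows that it needs more than $s/4$ products.

An algorithm for part 3 also solves the problem in part 2 with $\Lambda=N$. This gives the last lower bound. ∎

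**Theorem 12 (self-adjoint operators).** *Let $d\ge2$, $k=\lfloor d/2\rfloor$ and $2\le r\le n$. Then*
$$r\,n^{k-1}\ \lesssim\ Q_{\rm sym}(r)\ \lesssim\ r\,n^{k-1}\log^{d-k}n,$$
$$\min(r\Lambda,n)\,n^{k-1}\ \lesssim\ Q_{\rm sym}(r,\Lambda)\ \lesssim\ r\Lambda\,n^{k-1}\log^{d-k}n.$$
*The upper bounds hold for all $1\le r\le N$.*

*Proof.* Apply Proposition 4 to the tubes counted in part 2 of Lemma 5. Every entry or its transpose is estimated. Filling in the transposed entries at most doubles the total squared error, which we allow for in $\gamma_d$.

For the lower bounds, use part 2 of Proposition 9. Taking $\ell=1$ and applying Lemma 10 gives the exact bound. For the inexact bound, take $\ell=\min\{\ell_0,\lfloor n/\lfloor r/2\rfloor\rfloor\}$, so that $s\gtrsim\min(r\Lambda,n)n^{k-1}$. The Gaussian argument in the proof of Theorem 11 then applies unchanged. ∎

## 5 Examples

These examples illustrate the constructions. We report no numerical experiments.

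**One term in two dimensions.** On a $512\times512$ grid, let $Y$ be the upper $8\times8$ corner, and let
$$X=\{(8j,\ 8(63-j)):0\le j\le63\}.$$
This is a comb of depth one. By Lemma 8, every $64\times64$ matrix on $Y\times X$ has the form $f\mapsto\psi*(\mathbf 1_X\cdot f)$. Each product reveals at most 64 numbers about this matrix, so exact recovery needs 64 products in the worst case. On a periodic grid, three products recover any one-term operator.

**A positive definite operator in four dimensions.** Let
$$X=\{(j,\,n-1-j,\,n-1,\,n-1)\},\qquad Y=\{(n-1,\,n-1,\,j,\,n-1-j)\},\qquad 0\le j<n.$$
For any $M$ supported on $Y\times X$, the operator $3I+M+M^*$ has convolution rank at most three. If $\|M\|\le1$, it is positive definite with condition number at most two. The argument of Lemma 10, with small $\alpha$, shows that exact recovery still needs more than $n/4$ products. Good conditioning therefore does not remove the obstruction.

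## 6 Conclusions

On a cube of dimension at least two, truncation at the boundary raises the worst-case cost of recovering a product-convolution operator from $O(r)$ products to $\Theta(r^{d/(2d-1)}N^{(d-1)/(2d-1)})$.

Self-adjoint operators in at most three dimensions, which include the Hessian and Schur complement examples of [1], escape this cost. For them, an expansion satisfying (2) can be matched up to a constant times $\tau$ using $O(r\Lambda\log^2N)$ products. No smoothness of the kernels or weights is needed. In dimension four and above, even self-adjoint operators can require polynomially many products.

Logarithmic gaps remain in the self-adjoint bounds and in the $\sqrt{rN}$ regime. We have also treated only cubes. Since the hard instances rely on corners and edges, it would be interesting to find the exponent for a smooth convex domain.
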